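\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Tail Matching: A Steinitz Lemma for Unbounded Vectors\\ and Robust Data Pruning at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carefully chosen subset of $k$ samples can match the mean of a dataset at rate $\gO(1/k)$, against $\gO(1/\sqrt k)$ for a random one. Such guarantees scale with the largest sample, so they say little about heavy-tailed or corrupted data. We prove a Steinitz lemma in which the {\bf maximum is replaced by an average}. Every finite dataset in $\R^d$ has one ordering such that, for every $k\ge d$ and in every direction, the mean of the first $k$ samples has error at most $\gO(d/k)$ times the average of the largest $d/k$ fraction of the deviations in that direction. The theorem makes no assumption on the data, involves no norm and loses no logarithm. It is tight up to an absolute constant for every tail profile. It follows that {\bf pruning to $k$ samples costs as much as corrupting a further $d/k$ fraction of the data}. Under arbitrary corruption of any fraction below $1/2$, this gives one ranking whose error at all budgets $k\ge d$, up to the number of clean samples, is controlled by the clean samples alone. The proof of the main theorem rounds fractional selections using the volume under a Legendre transform as a potential. A separate polynomial-time algorithm attains its bound up to a factor $\gO(\log^3 n)$.
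\end{abstract}

\section{Background}
Data pruning replaces a large training set by a small subset that can stand in for it. In practice a pruning method returns a {\bf ranking} of the samples, and the user keeps as many as the budget allows \citep{sorscher,xia}. Herding \citep{welling,chen} ranks samples so that the mean embedding of each prefix tracks a target. Its attraction is an error of order $1/k$ after $k$ samples. \citet{gm1} asked whether this rate can be kept when the data are corrupted, in the following model.

\begin{definition}[{\bf Gross corruption}]\label{def:corr}
An adversary sees $n$ samples in $\R^d$ and replaces at most $m<n/2$ of them by points of its choice. The result is the dataset $\gD$. We write $\gG\subseteq\gD$ for a set of $n-m$ untouched samples, called the clean set, and put $\alpha=m/(n-m)<1$.
\end{definition}

Datasets may contain repeated points, and $\mu^\gA$ denotes the mean of $\gA$. The aim is to rank $\gD$, without knowing $\gG$, so that the mean $\mu_k$ of the first $k$ samples is close to $\mu^\gG$.

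\medskip\noindent{\bf Robustness vs Rate:}
Geometric Median Matching \citep{gm1} herds towards the geometric median of $\gD$. Its guarantee is convergence at rate $\gO(1/k)$ to a ball around $\mu^\gG$. The radius of the ball is of order $\sqrt{\operatorname{tr}\Sigma}/(1-\alpha)$, where $\Sigma$ is the clean covariance, and it does not vanish at $\alpha=0$. The constant in the rate is $r/\kappa$. Here $r$ bounds the norm of {\em every} sample, including the corrupted ones, and $\kappa$ measures how far inside the convex hull the target lies (see also \citealp{bach}). The extended version \citep{gm2} likewise assumes bounded features. Some dependence on large samples is unavoidable: under a variance bound alone, the best $k$-subset can have error of order $1/\sqrt k$ even on the line \citep{hanneke}. So the basic question is which property of the data determines the rate.

\medskip\noindent{\bf Herding and the Steinitz Lemma:}
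The parameter $\kappa$ can be removed by discrepancy methods \citep{harvey}. The lemma of \citet{steinitz}, in the form due to \citet{gs}, orders any dataset with mean $\mu$ so that
\begin{equation}\label{eq:steinitz}
|\ip{v}{\mu_k-\mu}|\le \frac dk\,\max_i|\ip{v}{x_i-\mu}|\qquad\text{for all $k$ and all }v\in\R^d .
\end{equation}
Later work improves the factor $d$ for particular norms. In the Euclidean norm, $\gO(\sqrt d)$ was obtained constructively for $d\ge\Omega(\log^7n)$ by \citet{dutta}, and in general in the preprint \citet{openai}. These bounds still involve the largest sample. One can discard samples of large norm first, and in the Euclidean case this handles moment conditions well. But the truncation depends on the budget and on the norm. It also measures the tail of $\|x_i-\mu\|$, which can be much heavier than the tail in any one direction.

We remove the maximum from \eqref{eq:steinitz} itself. At budget $k$ it can be replaced by the average of the largest $d/k$ fraction of the values, at the price of an absolute constant. One ordering does this for all budgets and all directions.

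\section{Tail Matching}
A subset of size $k$ cannot represent events much rarer than $1/k$, and in $\R^d$ there can be $d$ unrelated events of this kind. This suggests measuring the data at resolution $d/k$.

\begin{definition}[{\bf Tail mean}]\label{def:tail}
For a dataset $\gA=\{x_1,\dots,x_N\}$, a direction $v\in\R^d$ and $\eps\in(0,1]$, let
\[
T_\gA(v,\eps)=\max\Big\{\sum_{i}c_i\,|\ip{v}{x_i-\mu^\gA}|\;:\;\sum_ic_i\le1,\ \ 0\le c_i\le\frac1{\eps N}\Big\}.
\]
Given a norm with dual norm $\|\cdot\|_*$, let $T_\gA(\eps)=\sup_{\|v\|_*\le1}T_\gA(v,\eps)$.
\end{definition}

When $\eps N$ is an integer, $T_\gA(v,\eps)$ is the average of the $\eps N$ largest absolute deviations along $v$. It is nonincreasing in $\eps$, while $\eps\,T_\gA(v,\eps)$ is nondecreasing. Our main result is the following.

\begin{theorem}[{\bf Steinitz lemma for unbounded vectors}]\label{th:main}
There is an absolute constant $C$ such that every dataset $\gD$ of $n$ points in $\R^d$ has an ordering whose prefix means satisfy
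\begin{equation}\label{eq:main}
|\ip{v}{\mu_k-\mu^\gD}|\;\le\;C\,\frac dk\;T_\gD\Big(v,\min\Big\{1,\frac dk\Big\}\Big)
\qquad\text{for all }1\le k\le n\text{ and all }v\in\R^d .
\end{equation}
\end{theorem}

The proof gives $C=10^6$, which we have not optimized. Since an average is at most a maximum, \eqref{eq:main} contains \eqref{eq:steinitz} up to this constant. For $k\ge d$ it gives $\|\mu_k-\mu^\gD\|\le C(d/k)T_\gD(d/k)$ in every norm at once.

The embedding is arbitrary, so the theorem applies to any $d$-dimensional space of functions on the data, such as features, losses or gradient coordinates. By H\"older's inequality, a single ordering then estimates the average $\bar f$ of every $f$ in the space with error at most
\[
C\,(d/k)^{1-1/p}\,\|f-\bar f\|_{L_p}\qquad\text{for all }k\ge d\text{ and all }1\le p\le\infty .
\]
The case $p=2$ is the Monte Carlo rate, and $p=\infty$ is the herding rate.

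The ordering is built by matching the tails of the data along with the mean. Put $y_i=x_i-\mu^\gD$. For weights $w\in\R^n$, define the hinge sum
\begin{equation}\label{eq:hinge}
F_w(v)=\sum_{i=1}^nw_i\,\big(|\ip{v}{y_i}|-1\big)_+ .
\end{equation}
As $v$ varies in direction and length, $F_w$ records all directional tails of the weighted data. The {\bf key step} (Lemma~\ref{lem:round}) rounds any fractional selection $p\in[0,1]^n$ to a selection $q$ with the same total weight and the same vector sum. All but $20d$ units of the weight of $q$ sit on coordinates equal to $1$, and $F_q\le24F_p+128d$ everywhere. The last property lets us rewrite the rounding error as a combination of unselected samples with small coefficients. The next block of the ordering then cancels it exactly.

\medskip\noindent
\fbox{\begin{minipage}{0.96\linewidth}
{\bf Algorithm 1: \textsc{Tail Matching}}

\smallskip
Start with the pool $R=\{1,\dots,n\}$, the correction $w=0$ and the rate $\theta=d/n$.

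While $\theta\le1/72$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Round $p=\theta\one_R+(1-\theta)w$ to $q$ (Lemma~\ref{lem:round}).
\item Output the block $\{i:q_i=1\}$ in Steinitz order (Lemma~\ref{lem:gs}) and remove it from $R$.
\item Rewrite $\sum_{q_i<1}q_iy_i$ as $\sum_{i\in R}w_iy_i$ with $\|w\|_\infty\le72\theta$ and $\|w\|_1\le276d$ (Lemma~\ref{lem:dual}).
\item Multiply $\theta$ by $144$.
\end{enumerate}
Output the rest of $R$ in Steinitz order.
\end{minipage}}

\medskip
The potential used for the rounding is the volume under $e^{-F^*}$, where $F^*$ is the Legendre transform of the unused tail budget. The idea of tracking the volume of a convex body as segments are subtracted from it comes from the work of \citet{reis} on $\ell_1$ sparsifiers. Second-order arguments with regularized potentials appear in \citet{blv} and \citet{pesenti}. We use no theorem from these papers.

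We now return to Definition~\ref{def:corr} and fix a norm. For a set $\gA$ of $n-m$ points, let
\[
\rho(\gA)=\max\big\{\|\mu^{\gA'}-\mu^\gA\|:\ \gA'\subseteq\gA,\ |\gA'|\ge|\gA|-m\big\}
\]
be its resilience parameter \citep{scv}. As in that paper, we keep the set $\gK\subseteq\gD$ of $n-m$ points with the smallest $\rho$. We order $\gK$ by Algorithm~1 and place the other samples last.

\begin{theorem}[{\bf Robust pruning at every budget}]\label{th:robust}
Let $m<n/2$. The ordering just described depends only on $\gD$, $m$ and the norm. For every $\gG\subseteq\gD$ of size $n-m$ and every $d\le k\le n-m$, it satisfies
\begin{equation}\label{eq:robust}
\|\mu_k-\mu^\gG\|\;\le\;6C\rho(\gG)+C\,\frac dk\,T_\gG\Big(\frac dk\Big).
\end{equation}
Moreover, $\rho(\gG)=0$ if $\alpha=0$, and otherwise $\rho(\gG)\le\min\big\{\frac{\alpha}{1-\alpha}T_\gG(\alpha),\,T_\gG(1-\alpha)\big\}$.
\end{theorem}

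The right side of \eqref{eq:robust} does not involve the corrupted samples, for any corruption fraction below the optimal breakdown point $1/2$. For $\alpha\le1/2$, its two terms are bounded by the same function $\eps\mapsto\eps T_\gG(\eps)$, evaluated at $\alpha$ and at $d/k$. In this sense a budget of $k$ acts as a corruption rate of $d/k$. Table~\ref{tab:rates} lists some cases. The ordering is not told which case applies.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
{\bf Clean data along each dual unit vector} & {\bf Cost of corruption} & {\bf Cost of pruning}\\
\midrule
Bounded & $\alpha$ & $d/k$\\
Sub-Gaussian & $\alpha\sqrt{\log(e/\alpha)}$ & $(d/k)\sqrt{\log(ek/d)}$\\
Bounded $p$-th moment & $\alpha^{1-1/p}$ & $(d/k)^{1-1/p}$\\
\bottomrule
\end{tabular}
\caption{The two terms of \eqref{eq:robust}, up to absolute constants, at unit scale and for $\alpha\le1/2$.}
\label{tab:rates}
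\end{table}

Applying the same argument to gradients gives a guarantee for the model trained on the subset. Let sample $i$ carry a differentiable, $\lambda$-strongly convex loss $f_i$ on $\R^d$, for instance a convex loss with weight decay. Let $\vartheta_\gA$ minimize the average loss over $\gA$, and let $\nabla\gA=\{\nabla f_i(\vartheta_\gA):i\in\gA\}$. The norm is now Euclidean.

\begin{corollary}[{\bf Training on a prefix}]\label{cor:train}
Let $m<n/2$. There is an ordering of the samples with the following property. For every set $\gG$ of $n-m$ samples whose losses have $L$-Lipschitz gradients, and every $d\le k\le n-m$, the minimizer $\vartheta_k$ of the average loss over the first $k$ samples satisfies
\[
\|\vartheta_k-\vartheta_\gG\|\le\frac{4C}{\lambda}\Big[\Big(1+\frac{Ld}{\lambda k}\Big)\rho(\nabla\gG)+\frac dk\,T_{\nabla\gG}\Big(\frac dk\Big)\Big].
\]
\end{corollary}

\subsection{Optimality and Computation}
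Neither term in \eqref{eq:robust} can be improved in general. Call $\tau:(0,1]\to(0,\infty)$ a {\em tail profile} if $\tau(\eps)$ is nonincreasing and $\eps\tau(\eps)$ is nondecreasing.

\begin{theorem}[{\bf Lower bounds}]\label{th:lower}
{\rm(a)} Equip $\R^d$ with the $\ell_1$ norm. For every tail profile $\tau$ and every $k\ge d$, there are arbitrarily large datasets $\gG$ with $T_\gG\le\tau$ in which the mean of any $k$ points is at distance at least $\frac{d}{4k}\tau(d/k)$ from $\mu^\gG$.

{\rm(b)} Fix any norm and let $\alpha\le1/2$. For every set $\gG$ of $n-m$ points, there are a set $\widetilde\gG$ of $n-m$ points with $T_{\widetilde\gG}\le3T_\gG$ and a dataset of $n$ points containing both, such that $\|\mu^\gG-\mu^{\widetilde\gG}\|=2\rho(\gG)$. Hence every output is at distance at least $\rho(\gG)$ from one of the two clean means.
\end{theorem}

Part (a) shows that Theorem~\ref{th:main} is tight for every tail profile. A particular norm can still allow more, as the Euclidean results above show for bounded data.

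The rounding step of Algorithm~1 maximizes a function that we do not know how to maximize efficiently. A different construction runs in polynomial time and loses a polylogarithmic factor.

\begin{theorem}[{\bf Efficient ordering}]\label{th:alg}
For $n\ge2$, a randomized algorithm using $\operatorname{poly}(n,d)$ arithmetic operations returns, with probability at least $1-1/n$, an ordering that satisfies \eqref{eq:main} with $C$ replaced by $\gO(\log^3n)$.
\end{theorem}

\section{Conclusion}
We showed that the accuracy of moment matching with $k$ samples is controlled by the tails of the data at level $d/k$, direction by direction, and that one ranking achieves this at all budgets. Bounded features and an interior target are both unnecessary. Under gross corruption, the error depends only on the clean samples, and the corruption term vanishes at $\alpha=0$.

The results have limits. The constant in Theorem~\ref{th:main} is large, and it is open whether a constant factor can be reached in polynomial time. Theorem~\ref{th:robust} takes the bound $m$ as input and finds $\gK$ by exhaustive search. Its proof works, with a larger constant, for any filter that returns $n-m$ points with $\rho(\gK)=\gO(\rho(\gG))$. Finally, the bounds are useful only for $k\ge d$, and a counterpart for infinite-dimensional embeddings remains to be found.

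\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Complete Proofs}
Inequalities between weight vectors are coordinatewise. Beyond linear programming duality, the proof of Theorem~\ref{th:main} uses one outside result: marginals, and hence convolutions, of log-concave functions are log-concave \citep{prekopa}.

\subsection{Intermediate Lemmas}
In this subsection $y_1,\dots,y_n\in\R^d$ are arbitrary, and $F_w$ is defined by \eqref{eq:hinge}. The first lemma is due to \citet{gs}. We include the proof because we need the statement in terms of weights.

\begin{lemma}[{\bf Steinitz order}]\label{lem:gs}
The vectors can be ordered so that every prefix sum equals $\beta\sum_iy_i+\sum_iu_iy_i$ for some $\beta\in[0,1]$ and some $u\in[0,1]^n$ with $\|u\|_1\le d$.
\end{lemma}

\begin{proof}
For a prefix of length at most $d$, take $\beta=0$ and let $u$ be its indicator. So assume $n>d$. We construct sets $A_n\supset A_{n-1}\supset\dots\supset A_d$ with $|A_t|=t$, and weights $c^t\in[0,1]^{A_t}$, such that
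\[
\sum_ic^t_i=t-d,\qquad\sum_ic_i^ty_i=\frac{t-d}{n}\sum_{i=1}^ny_i .
\]
Start with $c^n_i=(n-d)/n$. Given $c^t$ with $t>d$, consider the polytope of vectors in $[0,1]^{A_t}$ that satisfy the equations for $t-1$. It contains a multiple of $c^t$, so it has a vertex. That vertex has at most $d+1$ coordinates in $(0,1)$. If none of its coordinates were zero, their sum would exceed $t-d-1$. Delete a zero coordinate to obtain $A_{t-1}$ and $c^{t-1}$. Finally, choose an ordering with the sets $A_t$ as prefixes, and take $\beta=(t-d)/n$ and $u=\one_{A_t}-c^t$.
\end{proof}

The second lemma turns a comparison of tails into a change of weights.

\begin{lemma}\label{lem:dual}
Let $q,c\in\R^n_{\ge0}$ and $B\ge0$ satisfy $F_q\le F_c+B$ on $\R^d$. If $0\le u\le q$, then $\sum_iu_iy_i=\sum_iw_iy_i$ for some $w$ with $|w|\le c$ and $\|w\|_1\le\|u\|_1+B$.
\end{lemma}

\begin{proof}
The vectors $\sum_iw_iy_i$ with such $w$ form a compact convex set. By linear programming duality, its support function at $v$ is
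\[
\inf_{t>0}\Big[t(\|u\|_1+B)+\sum_ic_i(|\ip{v}{y_i}|-t)_+\Big]=\inf_{t>0}\,t\big[\|u\|_1+B+F_c(v/t)\big].
\]
For every $t>0$ we have $\ip{v}{y_i}\le t+(|\ip{v}{y_i}|-t)_+$, and therefore
\[
\sum_iu_i\ip{v}{y_i}\le t\big[\|u\|_1+F_q(v/t)\big]\le t\big[\|u\|_1+B+F_c(v/t)\big].
\]
So no direction separates $\sum_iu_iy_i$ from the set.
\end{proof}

We now define the potential. For $a\in\R^n$, with entries of either sign, put
\[
F_a^*(z)=\sup_{v\in\R^d}\big[\ip zv-F_a(v)\big],\qquad V(a)=\int_{\R^d}e^{-F_a^*(z)}\,dz .
\]
Taking $v=0$ shows that $F_a^*$ has values in $[0,\infty]$. The next lemma gives a smooth version of $V$ whose curvature along each coordinate is controlled by its slope.

\begin{lemma}[{\bf Volume potential}]\label{lem:pot}
Suppose that the $y_i$ span $\R^d$, and let $b\in\R^n_{>0}$. Then $0<V(b)<\infty$. Moreover, there is a smooth, log-concave, coordinatewise nondecreasing function $W:\R^n\to[0,\infty)$ such that $V(a-b)\le W(a)\le V(a)$ for all $a$ and, wherever $W>0$,
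\begin{equation}\label{eq:curv}
-\partial_i^2\ln W\le2(\ell_i+\ell_i^2),\qquad\text{where }\ell_i=\partial_i\ln W\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We treat the two sides of each hinge separately. Put $y_{n+i}=-y_i$ and $b_{n+i}=b_i$. For $a\in\R^{2n}$ define
\begin{gather*}
K(a)=\Big\{(z,h)\in\R^d\times\R:\ h\ge\ip zv-\sum_{j=1}^{2n}a_j(\ip v{y_j}-1)_+\ \text{ for all }v\Big\},\\
\widetilde V(a)=\int_{K(a)}e^{-h}\,dz\,dh .
\end{gather*}
Integrating over $h$ gives $V(a)=\widetilde V(a,a)$ for $a\in\R^n$.

\smallskip\noindent{\em Basic properties.}
Every point of $K(a)$ has $h\ge0$, by taking $v=0$. It also has $\|z\|_2\le\sum_j|a_j|\|y_j\|_2$, by taking $v$ to be a large multiple of $z$. So $\widetilde V$ is locally bounded. It is nondecreasing because $K(a)$ grows with $a$. The inequalities defining $K(a)$ are linear in $(a,z,h)$, so $\widetilde V$ is log-concave by Pr\'ekopa's theorem. If $z=\sum_{i\le n}s_iy_i$ with $|s_i|\le b_i$, then $F_b^*(z)\le\sum_i|s_i|$. Such $z$ form a set with nonempty interior, so $V(b)>0$.

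\smallskip\noindent{\em Lowering one coordinate.}
Fix $j$, let $e_j$ be the $j$-th coordinate vector, and let $t\ge0$. Since $t(\ip v{y_j}-1)_+$ is the maximum of $0$ and $t\ip v{y_j}-t$,
\[
K(a-te_j)=\{(z,h)\in K(a):\ (z+ty_j,\,h+t)\in K(a)\}.
\]
Substitute $z=z'+hy_j$, which has Jacobian one. For fixed $z'$, the set $\{h:(z'+hy_j,h)\in K(a)\}$ is empty or is an interval with endpoints $0\le h_0(z')\le h_1(z')\le\infty$. Passing to $a-te_j$ lowers its upper endpoint by $t$. Integrating over the $z'$ with a nonempty interval, we get
\[
\widetilde V(a-te_j)=\int\big(e^{-h_0(z')}-e^{t}\,e^{-h_1(z')}\big)_+\,dz' .
\]
This is a convex function of $e^t$. Since $a$ is arbitrary, the map $r\mapsto\widetilde V(a-(\ln r)e_j)$ is convex on all of $(0,\infty)$, for every $a$.

\smallskip\noindent{\em Smoothing.}
Let $\xi$ have a smooth log-concave density supported in $\prod_j[0,b_j]$. A product of rescaled copies of $\exp(-1/(1-x^2))\one_{|x|<1}$ will do. Put $\widetilde W(a)=\E\,\widetilde V(a-\xi)$. This function is smooth, log-concave and nondecreasing, and it lies between $\widetilde V(a-b)$ and $\widetilde V(a)$. The map $r\mapsto\widetilde W(a-(\ln r)e_j)$ is an average of convex functions. Its second derivative at $r=1$ gives $\partial_j^2\widetilde W+\partial_j\widetilde W\ge0$. Where $\widetilde W>0$, write $\tilde\ell_j=\partial_j\ln\widetilde W\ge0$ and $\widetilde N=-\nabla^2\ln\widetilde W\succeq0$. Then
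\[
\widetilde N_{jj}=\tilde\ell_j^{\,2}-\frac{\partial_j^2\widetilde W}{\widetilde W}\le\tilde\ell_j^{\,2}+\tilde\ell_j .
\]
Finally let $W(a)=\widetilde W(a,a)$, so that $\ell_i=\tilde\ell_i+\tilde\ell_{n+i}$. Since $\widetilde N\succeq0$,
\[
-\partial_i^2\ln W=(e_i+e_{n+i})^\top\widetilde N(e_i+e_{n+i})\le2\big(\widetilde N_{ii}+\widetilde N_{n+i,n+i}\big)\le2(\ell_i+\ell_i^2).\qedhere
\]
\end{proof}

\begin{lemma}[{\bf Rounding with controlled tails}]\label{lem:round}
For every $p\in[0,1]^n$ there is $q\in[0,1]^n$, vanishing wherever $p$ does, such that
\begin{enumerate}
\item[\rm(i)] $\sum_iq_i=\sum_ip_i$ and $\sum_iq_iy_i=\sum_ip_iy_i$;
\item[\rm(ii)] $F_q(v)\le24F_p(v)+128d$ for all $v\in\R^d$;
\item[\rm(iii)] $\sum_{i:\,q_i<1}q_i\le20d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the indices with $p_i=0$. If all remaining $y_i$ vanish, take any $q$ with the right total weight and at most one fractional coordinate. Otherwise replace $\R^d$ by their span, which can only lower $d$. We may therefore apply Lemma~\ref{lem:pot} with $b=p/8$.

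Let $Q$ be the set of $q\in[0,1]^n$ satisfying (i). Let $g(x)=x-x^2/2$, applied coordinatewise to vectors. On $[0,1]$ we have $x/2\le g(x)\le x$, $0\le g'\le1$ and $g''=-1$. Choose $(q,s)$ to maximize the continuous function
\[
\Psi(q,s)=W\big(3b-s\,g(q)\big)\;(8s)^d\;\exp\Big(-\frac1{2n}\sum_iq_i(1-q_i)\Big)
\]
over the compact set $Q\times[0,1/8]$. Put $a=3b-s\,g(q)$. Since $g(p)/8\le b$,
\begin{equation}\label{eq:low}
V(a)(8s)^d\ge\Psi(q,s)\ge\Psi(p,1/8)\ge e^{-1/8}W(2b)\ge e^{-1/8}V(b)>0 .
\end{equation}
In particular $s>0$ and $W(a)>0$.

\smallskip\noindent{\em Step 1: the value of the maximum gives (ii).}
Let $M=F_a^*(0)=-\inf_vF_a(v)\in[0,\infty]$. The function $F_a^*$ is even and convex, so $F_a^*\ge M$. Since $a\le3b$, we also have $F_a^*(z)\ge F_{3b}^*(z)=3F_b^*(z/3)$. Combining these bounds with weights $2/3$ and $1/3$ gives $F_a^*(z)\ge\frac23M+F_b^*(z/3)$. Hence $V(a)\le e^{-2M/3}\,3^d\,V(b)$. Together with \eqref{eq:low}, this yields
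\[
\frac23M+d\ln\frac1{8s}\le d\ln3+\frac18\le\frac54d .
\]
Both terms on the left are nonnegative. So $M\le2d$, and $s\ge1/32$ because $e^{5/4}<4$. It follows that $s\,g(q)\ge q/64$, and
\[
-2d\le F_a\le\tfrac38F_p-\tfrac1{64}F_q .
\]
This is (ii).

\smallskip\noindent{\em Step 2: coordinates with large slope carry little weight.}
Let $\ell_i=\partial_i\ln W(a)$. Since $s$ may be decreased, $\partial_s\ln\Psi\ge0$ at the maximum. That is, $\sum_ig(q_i)\ell_i\le d/s$. Hence $\sum_iq_i\,s\ell_i\le2d$, and
\begin{equation}\label{eq:big}
\sum_{i:\,s\ell_i>1/8}q_i\le16d .
\end{equation}

\smallskip\noindent{\em Step 3: few coordinates with small slope are fractional.}
Let $J=\{i:0<q_i<1,\ s\ell_i\le1/8\}$. The Hessian of $\ln\Psi$ in the variables $(q_i)_{i\in J}$ is $\Delta-s^2\Gamma N\Gamma$, where
\[
\Delta=\operatorname{diag}(s\ell_i+1/n),\qquad\Gamma=\operatorname{diag}(g'(q_i)),\qquad N=\big(-\partial_i\partial_j\ln W(a)\big)_{i,j\in J}\succeq0 .
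\]
Put $P=s^2\Delta^{-1/2}\Gamma N\Gamma\Delta^{-1/2}\succeq0$. By \eqref{eq:curv}, for $i\in J$,
\[
P_{ii}\le\frac{2s^2(\ell_i+\ell_i^2)}{s\ell_i+1/n}\le2(s+s\ell_i)\le\frac12 .
\]
The vectors $u\in\R^J$ with $\sum_iu_i=0$ and $\sum_iu_iy_i=0$ form a space of dimension at least $|J|-d-1$. Along any such $u$, the point $q$ can move both ways within $Q$. By maximality, $u^\top\Delta u\le s^2u^\top\Gamma N\Gamma u$ on this space. So $P$ has at least $|J|-d-1$ eigenvalues that are at least $1$, and
\[
|J|-d-1\le\operatorname{tr}P\le|J|/2 .
\]
Thus $|J|\le2d+2\le4d$. Together with \eqref{eq:big}, this proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
We first restate the theorem in terms of weights. Let $y_i=x_i-\mu^\gD$, so that $\sum_iy_i=0$, and put
\[
Z(A,B)=\Big\{\sum_iw_iy_i:\ \|w\|_1\le A,\ \|w\|_\infty\le B\Big\}.
\]
These sets are convex and symmetric, and $Z(A,B)+Z(A',B')\subseteq Z(A+A',B+B')$.

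\medskip\noindent{\bf Theorem~\ref{th:main} (weight form).}
{\em There is an ordering in which, for every $k$, the sum of the first $k$ vectors $y_i$ lies in $Z\big(Cd,\;C\max\{k,d\}/n\big)$, with $C=10^6$.}

\medskip
This implies \eqref{eq:main}. Indeed, the sum in question is $k(\mu_k-\mu^\gD)$, and the weights $c_i=|w_i|/(Cd)$ are admissible in Definition~\ref{def:tail} for $\eps=\min\{1,d/k\}$.

\begin{proof}
Let $\theta_j=144^{j-1}d/n$ for $j\ge0$, and let $J\ge0$ be the number of indices $j\ge1$ with $\theta_j\le1/72$. We construct disjoint blocks $N_1,\dots,N_J$, some of which may be empty. Write $S_j=N_1\cup\dots\cup N_j$, let $R_j$ be its complement, and put $\sigma_j=\sum_{i\in S_j}y_i$. We maintain weights $w^j$, supported on $R_j$, with
\begin{equation}\label{eq:inv}
\sigma_j=-\sum_iw^j_iy_i,\qquad\|w^j\|_\infty\le72\theta_j=\theta_{j+1}/2,\qquad\|w^j\|_1\le276d .
\end{equation}
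For $j=0$ take $S_0=\emptyset$ and $w^0=0$.

\smallskip\noindent{\em Choosing a block.}
For $1\le j\le J$, let $p=\theta_j\one_{R_{j-1}}+(1-\theta_j)w^{j-1}$. It vanishes outside $R_{j-1}$, and
\[
\theta_j/2\le p_i\le3\theta_j/2\le1/48\qquad(i\in R_{j-1}).
\]
Since $\sum_{i\in R_{j-1}}y_i=-\sigma_{j-1}$, we have $\sum_ip_iy_i=-\sigma_{j-1}$. Take $q$ from Lemma~\ref{lem:round}, and put $N_j=\{i:q_i=1\}$ and $r=q-\one_{N_j}$. Then $0\le r\le q$, $\|r\|_1\le20d$, and
\[
\sigma_j=\sigma_{j-1}+\sum_iq_iy_i-\sum_ir_iy_i=-\sum_ir_iy_i .
\]
Also $|N_j|\ge\theta_j(n-|S_{j-1}|)/2-20d$, which gives
\begin{equation}\label{eq:size}
|S_j|\ge\theta_jn/2-20d .
\end{equation}

\smallskip\noindent{\em Moving the error to the remaining pool.}
Let $p'$ be the restriction of $p$ to $R_j$. On $N_j$ we have $p_i\le q_i/48$, so $F_p\le F_{p'}+F_q/48$. Substituting this into Lemma~\ref{lem:round}(ii) and rearranging,
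\[
F_q\le F_{48p'}+256d .
\]
The vector $48p'$ is supported on $R_j$ and has entries at most $72\theta_j$. Lemma~\ref{lem:dual} with $u=r$ now gives weights $w^j$ satisfying \eqref{eq:inv}. The same lemma shows that
\begin{equation}\label{eq:inblock}
\sum_{i\in N_j}u_iy_i\in Z(257d,\,72\theta_j)\qquad\text{whenever }u\in[0,1]^{N_j}\text{ and }\|u\|_1\le d .
\end{equation}

Let the last block be $N_{J+1}=R_J$, so that $\sigma_{J+1}=0$. Since $72\theta_{J+1}>1$, statement \eqref{eq:inblock} holds for $j=J+1$ as well.

\smallskip\noindent{\em All prefixes.}
Order each block by Lemma~\ref{lem:gs}, and concatenate the blocks. If the $k$-th point lies in $N_j$, then the sum of the first $k$ vectors is
\[
(1-\beta)\sigma_{j-1}+\beta\sigma_j+\sum_{i\in N_j}u_iy_i ,
\]
with $\beta\in[0,1]$ and $u$ as in \eqref{eq:inblock}. By \eqref{eq:inv} and \eqref{eq:inblock}, it lies in $Z(533d,\,144\theta_j)$. If $j=1$, then $\theta_j=d/n$. If $j\ge2$, then $k\ge|S_{j-1}|$, and \eqref{eq:size} gives
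\[
\theta_j=144\,\theta_{j-1}\le144\cdot\frac{2(k+20d)}n\le144\cdot42\cdot\frac{\max\{k,d\}}n .
\]
Since $144^2\cdot42<10^6$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:robust} and Corollary~\ref{cor:train}}
\begin{proof}[Proof of Theorem~\ref{th:robust}]
Put $N=n-m$ and $\eps=d/k\le1$. The set $\gK\cap\gG$ is nonempty and omits at most $m$ points from each of $\gK$ and $\gG$. Comparing both means with its mean,
\begin{equation}\label{eq:bias}
\|\mu^\gK-\mu^\gG\|\le\rho(\gK)+\rho(\gG).
\end{equation}
For any $\gB\subseteq\gK$ with $|\gB|\le m$,
\[
\Big\|\sum_{x\in\gB}(x-\mu^\gK)\Big\|=|\gK\setminus\gB|\;\|\mu^{\gK\setminus\gB}-\mu^\gK\|\le N\rho(\gK).
\]
Let $\|v\|_*\le1$, and split $\gK\setminus\gG$ according to the sign of $\ip v{x-\mu^\gK}$. Applying the last bound to both parts gives
\begin{equation}\label{eq:bad}
\sum_{x\in\gK\setminus\gG}|\ip v{x-\mu^\gK}|\le2N\rho(\gK).
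\end{equation}
In the definition of $T_\gK(v,\eps)$, the points of $\gK\cap\gG$ contribute at most $T_\gG(v,\eps)+\|\mu^\gK-\mu^\gG\|$. By \eqref{eq:bad}, the other points contribute at most $2\rho(\gK)/\eps$. Since $\rho(\gK)\le\rho(\gG)$, we obtain
\[
\eps T_\gK(\eps)\le\eps T_\gG(\eps)+4\rho(\gG).
\]
Theorem~\ref{th:main}, applied to $\gK$, gives $\|\mu_k-\mu^\gK\|\le C\eps T_\gK(\eps)$. Adding \eqref{eq:bias} proves \eqref{eq:robust}.

It remains to bound $\rho(\gG)$. Let $\gG'\subseteq\gG$ omit $\beta N$ points, where $0<\beta\le\alpha$. Averaging $x-\mu^\gG$ over $\gG'$ gives $\|\mu^{\gG'}-\mu^\gG\|\le T_\gG(1-\beta)\le T_\gG(1-\alpha)$. Summing over the omitted points instead gives the bound $\beta T_\gG(\beta)/(1-\beta)\le\alpha T_\gG(\alpha)/(1-\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Choose a set $\gK$ of $n-m$ samples that minimizes $\rho(\nabla\gK)$. Order it by applying Theorem~\ref{th:main} to $\nabla\gK$, and place the other samples last. Write $\rho=\rho(\nabla\gG)$ and $\eps=d/k$.

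Both $\nabla\gK$ and $\nabla\gG$ have mean zero. So the average loss over $\gK\cap\gG$ has gradient of norm at most $\rho$ at both $\vartheta_\gK$ and $\vartheta_\gG$. By strong convexity, $\|\vartheta_\gK-\vartheta_\gG\|\le2\rho/\lambda$. Hence $\|\nabla f_i(\vartheta_\gK)-\nabla f_i(\vartheta_\gG)\|\le2L\rho/\lambda$ for $i\in\gG$. Bounding the samples in $\gK\setminus\gG$ as in \eqref{eq:bad}, we get
\[
\eps T_{\nabla\gK}(\eps)\le\eps T_{\nabla\gG}(\eps)+2\eps L\rho/\lambda+2\rho .
\]
By Theorem~\ref{th:main}, the average loss over the first $k$ samples has gradient of norm at most $C\eps T_{\nabla\gK}(\eps)$ at $\vartheta_\gK$. So $\|\vartheta_k-\vartheta_\gK\|\le C\eps T_{\nabla\gK}(\eps)/\lambda$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
(a) We use a $d$-dimensional version of an example of \citet{hanneke}. Put $\eps_0=d/(2k)$ and $A=\tau(\eps_0)/2$. Let $\gG$ consist of $Ae_1,\dots,Ae_d$ and $2k-d$ copies of the origin, with the whole list repeated any number of times.

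Each coordinate of $\mu^\gG$ equals $A/(2k)$. Each coordinate of a mean of $k$ points is an integer multiple of $A/k$. So the $\ell_1$ distance between the two is at least $dA/(2k)\ge\frac d{4k}\tau(d/k)$.

For $\|v\|_\infty\le1$ we have $|\ip v{x-\mu^\gG}|\le A\one_{x\ne0}+A\eps_0$. Hence
\[
T_\gG(\eps)\le A\min\{1,\eps_0/\eps\}+A\eps_0\le\tau(\eps_0)\min\{1,\eps_0/\eps\}\le\tau(\eps).
\]
The last step uses the monotonicity of $\tau(\eps)$ for $\eps\le\eps_0$, and that of $\eps\tau(\eps)$ for $\eps\ge\eps_0$.

(b) Let $\gG'\subseteq\gG$ attain $\rho(\gG)$, and write $\mu=\mu^\gG$ and $\mu'=\mu^{\gG'}$. Put $\gB=\{2\mu'-x:x\in\gG\setminus\gG'\}$ and $\widetilde\gG=\gG'\cup\gB$. Since $|\gB|\le m$, the multiset $\gG\cup\gB$ can be padded to $n$ points. The mean of $\widetilde\gG$ is $2\mu'-\mu$, which is at distance $2\rho(\gG)$ from $\mu$.

The deviation of a reflected point $2\mu'-x$ from this mean is $-(x-\mu)$. The deviation of $x\in\gG'$ is $(x-\mu)-2(\mu'-\mu)$. Hence $T_{\widetilde\gG}(v,\eps)\le T_\gG(v,\eps)+2|\ip v{\mu'-\mu}|$. The numbers $\ip v{x-\mu}$, $x\in\gG$, sum to zero, so their sum over $\gG'$ has absolute value at most $|\gG|\,T_\gG(v,1)/2$. Since $|\gG'|\ge|\gG|/2$, we get $|\ip v{\mu'-\mu}|\le T_\gG(v,1)\le T_\gG(v,\eps)$.
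\end{proof}

\subsection{Proof of Theorem~\ref{th:alg}}
We use the Gram--Schmidt walk of \citet{gsw}. Given vectors $z_i$ with $\|z_i\|_2\le1$, it produces in polynomial time random signs $\chi_i\in\{-1,1\}$ such that
\[
\E\exp\Big\langle u,\sum_i\chi_iz_i\Big\rangle\le\exp\big(20\|u\|_2^2\big)\qquad\text{for all }u .
\]

\begin{proof}
We prove the weight form of Theorem~\ref{th:main} with $C=\gO(\log^3n)$. We may assume that the centered vectors $y_i$ span $\R^d$. Let $J=\lfloor\log_2n\rfloor$.

\smallskip\noindent{\em Step 1: an ellipsoid for each scale.}
This step is a deterministic variant of online row sampling \citep{cmp}. Fix $j\in\{0,\dots,J\}$. Start with $M=n^{-2}\sum_iy_iy_i^\top$, and scan the points once. Whenever $y_i^\top M^{-1}y_i>2^{-j}$, put $i$ in a set $E_j$ and add $\gamma_iy_iy_i^\top$ to $M$, where $\gamma_i=2^{-j}/(y_i^\top M^{-1}y_i)<1$. For the other points set $\gamma_i=0$.

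Each update multiplies $\det M$ by $1+2^{-j}$. The final matrix is at most $n^2+1$ times the initial one. Therefore $|E_j|\le2^{j+1}d\ln(n^2+1)$. Since $M$ only increases, its final value satisfies
\[
y_i^\top M^{-1}y_i\le2^{-j}\ \ (i\notin E_j),\qquad\gamma_i\,y_i^\top M^{-1}y_i\le2^{-j},\qquad y_i^\top M^{-1}y_i\le n^2 .
\]
Put $U=2^{j/2}M^{-1/2}$ and $a_i=2^{-j/2}(n^{-2}+\gamma_i)M^{-1/2}y_i$. Then $\|Uy_i\|_2\le1$ for $i\notin E_j$. Expanding $x=MM^{-1}x$ shows that, for every $x\in\R^d$,
\begin{equation}\label{eq:frame}
x=\sum_i\ip{a_i}{Ux}\,y_i,\qquad\text{and}\qquad\|a_i\|_2\le\frac1n+2^{-j}\one_{i\in E_j}.
\end{equation}

Let $P_j$ consist of the $i$ for which $j$ is the largest scale with $i\notin E_j$. Let $P_{-1}$ consist of the $i$ that lie in every $E_j$. These groups partition the data, and we ignore the empty ones. For $j<J$ we have $P_j\subseteq E_{j+1}$, and $|P_J|\le n<2^{J+1}$. Thus
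\begin{equation}\label{eq:groups}
2^{-j}|P_j|=\gO(d\log n)\qquad(-1\le j\le J).
\end{equation}

\smallskip\noindent{\em Step 2: ordering one group.}
Fix $j\ge0$, and let $\bar y_j$ be the mean of the $y_i$ over $P_j$. The vectors $U(y_i-\bar y_j)$, $i\in P_j$, sum to zero and have norm at most $2$. Pad them with zeros to a list of length $2^h<2|P_j|$. Pair up its entries, sign the differences of the pairs with the Gram--Schmidt walk (after dividing by $4$), and let each sign decide which member of the pair goes to the left half. Recurse on both halves.

Expand the indicator of a fixed prefix of the $2^h$ positions in the Haar basis, normalized to take values $\pm1$ on its supports. Apart from a constant, the expansion has at most one term per level, with coefficient at most $1/2$ in absolute value. The constant contributes nothing, because the vectors sum to zero. So the prefix sum $X$ is a fixed combination of at most $h$ of the signed sums. Conditioning level by level gives $\E e^{\ip uX}\le e^{80h\|u\|_2^2}$.

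Take a union bound over all groups, prefixes and indices $i$. With probability at least $1-1/n$, we have $|\ip{a_i}X|\le\gO(\log n)\|a_i\|_2$ throughout. Delete the padding, and note that $\|U\bar y_j\|_2\le1$. By \eqref{eq:frame}, for every $t$ and every real $t'\in[0,|P_j|]$ with $|t-t'|\le1$,
\begin{equation}\label{eq:onegroup}
(\text{sum of the first $t$ vectors $y_i$ of }P_j)-t'\bar y_j\;\in\;Z\big(\gO(d\log^2n),\ \gO(2^{-j}\log n)\big).
\end{equation}
For $j=-1$, statement \eqref{eq:onegroup} holds in any order. Indeed, the left side is a combination of $\gO(d\log n)$ vectors $y_i$ with coefficients in $[-1,1]$.

\smallskip\noindent{\em Step 3: merging the groups.}
Give the $t$-th point of $P_j$ the time $2^{-j}+t/|P_j|$, and sort all points by time. Suppose that the $k$-th point has time $\zeta$, so that $0<\zeta\le3$. Put
\[
\beta=\min\{1,\zeta\},\qquad\beta_j=\min\{1,(\zeta-2^{-j})_+\}.
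\]
Then $0\le\beta-\beta_j\le\min\{\beta,2^{-j}\}$. The number of points of $P_j$ among the first $k$ is within $1$ of $\beta_j|P_j|$. If $2^{-j}\ge\zeta$, both numbers are zero.

Since $\sum_iy_i=0$, the sum of the first $k$ vectors therefore equals
\[
\sum_j(\beta_j-\beta)\sum_{i\in P_j}y_i
\]
plus one term of the form \eqref{eq:onegroup} for each $j$ with $2^{-j}<\zeta$. By \eqref{eq:groups}, the displayed vector lies in $Z(\gO(d\log^2n),\beta)$. The numbers $2^{-j}<\zeta$ add up to at most $6\beta$. So the whole sum lies in $Z(\gO(d\log^3n),\gO(\beta\log n))$. Finally,
\[
k\ge\sum_j\big(\beta_j|P_j|-1\big)\ge\beta n-\gO(d\log^2n),
\]
which gives $\beta=\gO(\log^2n)\cdot\max\{k,d\}/n$. This is the weight form with $C=\gO(\log^3n)$.
\end{proof}

\end{document}
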